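# Model-Free Learning Attains the Minimax Regret of Finite-Action Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in reinforcement learning is whether an agent must store a model of its environment to learn at the best possible rate. In a linear Markov decision process (MDP) with $d$ features per step and horizon $H$, a value function has $dH$ parameters, while the feature transition matrices or covariance matrices have $d^2H$. This article presents a learner that stores $\tilde O(dH)$ bits. For finite action sets and a fixed start distribution, its regret over $K$ episodes is $\tilde O(\sqrt{dH^3K})$, plus a polynomial burn-in term that grows only polylogarithmically with $K$. Both the memory and the leading regret term are optimal up to logarithmic factors. The leading term also improves by a factor $\sqrt d$ on earlier bounds obtained with unlimited memory, whose matching lower bounds use exponentially many actions.

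## 1 Introduction

How much must an agent remember in order to learn efficiently? Consider a warehouse robot that describes its situation with $10^5$ features. A linear value function takes $10^5$ numbers. A matrix that predicts the next feature vector, or records which directions have been explored, takes $10^{10}$. A robot that cannot store such matrices might be expected to make more mistakes while learning.

Strehl et al. (2006) call a learner *model-free* if it uses asymptotically less space than a model. For tabular MDPs, Jin et al. (2018) showed that model-free learners can explore efficiently, and Zhang et al. (2020) showed that they attain the minimax leading regret term. For linear MDPs (Yang and Wang, 2019; Jin et al., 2020), the algorithms with the best regret keep covariance matrices and past transitions (He et al., 2023; Agarwal et al., 2023). The bounded-memory algorithm of Zanette and Wainwright (2022) stores $\tilde O(d^3H^2)$ numbers and has larger regret.

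This article shows that optimal regret and optimal memory can be attained together. The learner spends almost all episodes of each phase on one carefully designed policy. Everything usually read from a matrix is recomputed from a vanishing fraction of the episodes.

Section 2 states the setting and the main theorem. Section 3 develops regression without matrices, and Section 4 shows how to store many exploration bonuses in one vector. Section 5 assembles the learner, and Section 6 discusses earlier work. Appendix A contains all proofs.

## 2 Linear MDPs and Memory-Bounded Learners

States are countable and divided into layers $1,\dots,H$, and there are $A$ actions. An episode starts in layer 1, from a fixed unknown distribution, and advances one layer per step. Rewards lie in $[0,1]$ and are independent of the next state given the current state and action. The transition kernel $P$ is zero on the last layer.

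**Definition 1 (Linear MDP).** There is a feature map $\phi(s,a)\in\mathbb R^D$ with $\|\phi\|\le1$ such that the transitions and mean rewards are
$$P(s'\mid s,a)=\phi(s,a)^\top\mu(s'),\qquad r(s,a)=\phi(s,a)^\top\theta_r .$$
The unknown parameters satisfy $\|\theta_r\|\le B$ and $\sum_{s'}\|\mu(s')\|\le B$, where $B\ge1$.

The usual model with $d$ features per step is the case $D=dH$, with one block of coordinates per layer. Its usual normalization gives $B\le d^{3/2}H$.

Write $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$ and $J^\pi(f)=\mathbb E^\pi\sum_h f(s_h,a_h)$. Policies may be randomized and history dependent. Let $\pi^*$ be a deterministic optimal policy, with values $V^*$ and $Q^*$, and put
$$\operatorname{gap}(\pi)=J^{\pi^*}(r)-J^\pi(r)=J^\pi(V^*-Q^*).$$
The *regret* is the expected sum of the gaps over $K$ episodes. A learner can read the features of its current state. Its *memory* is the number of bits it carries from one step to the next.

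**Theorem 1.** There is a learner that, given $D,H,A,B,K$, has regret at most
$$C\,\ell^{5/2}H\sqrt{DK}+(DHAB\ell)^{C}$$
in every linear MDP. Here $C$ is an absolute constant and $\ell=O(\log(2DHABK))$. The learner has $D\ell^{O(1)}$ bits of memory and uses $DA\ell^{O(1)}$ arithmetic operations per step on average.

For $D=dH$, the leading term is $\tilde O(\sqrt{dH^3K})$. Neither this term nor the memory can be improved beyond logarithmic factors.

**Proposition 1.** Consider two actions and one-hot features of even dimension $d$ per step.

(a) (Domingues et al., 2021.) If $d=2(2^k+2)$ with $k\ge2$, $H\ge3k$ and $K\ge dH$, every learner has regret $\Omega(\sqrt{dH^3K})$ on some instance.

(b) Every learner with at most $dH/8$ bits of memory has regret at least $HK/5$ on some instance.

The analysis starts by reducing the number of states. It allows episodes to end early, with all functions equal to zero after the end.

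**Lemma 1.** For every linear MDP and every $K$, there is a random linear MDP with the same $D,H,A,B$, possibly with early endings, that has $(2DHBK)^{O(1)}$ states and the following property. For any learner that observes only features, rewards and episode endings, the regret in the original MDP is at most 2 plus the expected regret in the random one.

From now on the number of states is at most this known bound $S$, and $\ell=\lceil\ln(3SDHABK)\rceil$. The following conventions are used throughout.

- Let $p=C_0(DHAB\ell)^5$, for a large absolute constant $C_0$.
- "poly" denotes a quantity bounded by a fixed power of $p$.
- "With high probability" means with probability at least $1-e^{-\ell}$.
- A *feature* is any of the at most $SA$ vectors $\phi(s,a)$.

## 3 Regression Without Matrices

### 3.1 Sources

A *source* produces independent samples. Each sample is a list of at most $H$ features $x_h$ with weights $c_h\ge0$. Define
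$$X=I+\sum_h c_hx_hx_h^\top,\qquad \Lambda=\mathbb EX,\qquad w(x)=\|x\|_{\Lambda^{-1}}.$$
The source has *level* $\kappa$ if $1+\sum_hc_hw(x_h)\le\kappa$ always. A product $Xv$ can be accumulated while the sample is read, so $X$ is never stored.

**Lemma 2.** For a source of known level $\kappa\le e^{O(\ell)}$, the following procedures store $\ell^{O(1)}$ vectors and succeed with high probability.

(a) *Sketching.* From $\kappa^{3/2}\mathrm{poly}$ samples, one obtains $m=O(\ell)$ vectors $z_i$ such that $\hat w(x)=(\frac1m\sum_i(x^\top z_i)^2)^{1/2}$ satisfies $w\le\hat w\le2w$ on all features.

(b) *Regression.* Suppose entries carry labels $y_h=x_h^\top\theta+\xi_h$. Suppose $|\xi_h|\le\bar y$, and $\xi_h$ has mean zero given $(c_h,x_h)$ and the earlier entries. Suppose also that $\mathbb E\sum_hc_h^2\xi_h^2x_hx_h^\top\preceq\varsigma^2\Lambda$. For any $T>0$, from $O(\ell T)+\kappa^{3/2}\mathrm{poly}$ samples one obtains $\hat\theta$ such that, on all features,
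$$|x^\top(\hat\theta-\theta)|\le C\big(\|\theta\|+\bar y+\varsigma\sqrt{\ell/T}\big)\,w(x).$$

The exponent $3/2$ is what makes the overhead small. A phase of $N$ episodes needs level $\sqrt N\,\mathrm{poly}$. Ordinary stochastic gradient descent would spend about $\kappa^2=N\,\mathrm{poly}$ episodes per solve, whereas Lemma 2 spends $N^{3/4}\mathrm{poly}$.

### 3.2 Covers

A *cover* $\mathcal C$ is a list of policies $\nu_i$ with weights $n_i$. Write $|\mathcal C|=\sum_in_i$ and $J^{\mathcal C}=\sum_in_iJ^{\nu_i}$. Running $\mathcal C$ means running $\nu_i$ with probability $n_i/|\mathcal C|$. Its *width* is the dual of an absolute-value norm:
$$\|\theta\|_{\mathcal C}=\|\theta\|+J^{\mathcal C}(|\phi^\top\theta|),\qquad W_{\mathcal C}(x)=\max_{\theta\ne0}\frac{|x^\top\theta|}{\|\theta\|_{\mathcal C}}.$$
On features the width is at most one, and it decreases when policies are added.

**Lemma 3.** Let $1\le n=|\mathcal C|\le e^{O(\ell)}$. The following procedures store $\ell^{O(1)}$ vectors and succeed with high probability.

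(a) From $n^{3/2}\mathrm{poly}$ episodes, one obtains $\widehat W$ with $W_{\mathcal C}\le\widehat W\le pW_{\mathcal C}$ on all features and $J^{\mathcal C}(\widehat W)\le25D$.

(b) Suppose the visited pairs carry labels with conditional mean $\phi^\top\theta$, where $|y|\le\bar y$, $\|\theta\|\le B\bar y$ and $J^{\mathcal C}(y^2)\le\sigma^2$. From $O(\ell T)+n^{3/2}\mathrm{poly}$ samples, one obtains $\hat\theta$ such that, on all features,
$$|x^\top(\hat\theta-\theta)|\le p\big(\bar y+\sigma\sqrt{n/T}\big)W_{\mathcal C}(x).$$

## 4 Accumulating Bonuses in One Vector

Policy optimization acts on a running sum of past gains. A sum of linear gains takes one vector, but a sum of quadratic bonuses takes a matrix. The next rule replaces the latter sum by the square of a linear random walk. That estimate is noisy, and the rule absorbs the noise by multiplying it by a fresh random factor.

In each of $M$ rounds, a distribution $\pi_k$ over at most $A$ actions is chosen. Then $G_k\in[-1,1]^A$ and $b_k\in[0,1]^A$ are revealed, and may depend on the past. Finally $\Delta_k\in[-1,1]^A$ is drawn, with conditional mean zero and conditional second moments $\mathbb E\Delta_k(a)^2=b_k(a)$. Put
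$$\bar G_k=\frac1M\sum_{i<k}G_i,\qquad Y_k=\frac1{\sqrt M}\sum_{i<k}\Delta_i.$$
To sample from $\pi_k$, draw independent $Z_a\sim1+\mathrm{Exp}(1)$ and choose $a$ with probability proportional to
$$\exp\big((\bar G_k(a)+Z_aY_k(a)^2)/\vartheta\big).$$

**Lemma 4.** For every $\eta\in(0,1/2)$ there are $\vartheta>0$, $M=(A/\eta)^{O(1)}$ and $\iota=O(\ln^2(A/\eta))$ such that, for every action $a$,
$$\mathbb E\,\frac1M\sum_{k}\Big[G_k(a)+b_k(a)-\langle\pi_k,G_k+\iota b_k\rangle\Big]\le\eta .$$

The factor $\iota$ multiplies only the bonuses of the actions actually chosen, which keeps the loss in regret logarithmic.

## 5 Learning in Phases

Phase $j=1,2,\dots$ uses the parameters
$$n_j=2^j,\qquad \varepsilon_j=p^{34}/n_j,\qquad N_j=\varepsilon_j^{-2},\qquad L=p^{51},\qquad\alpha=p^{-34}.$$
The index is dropped within a phase. Note that $\sqrt{\alpha N}=n/L$ and $L/n=p^{17}\varepsilon$. Phase $j$ lasts at least $\max(n_j,N_j)$ episodes, so $j\le2\ell$.

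The phase starts with allowed action sets $\mathcal A_j(s)$. Let $\Pi_j$ be the set of policies that use only these actions. The phase adds one mixture policy $\nu_j\in\Pi_j$ to the cover, giving $\mathcal C_j=\mathcal C_{j-1}+(\nu_j,n_j)$. Let $\widehat W_j$ be the estimate from Lemma 3(a) for $\mathcal C_j$, and define
$$\overline W_j(s)=\max_{a\in\mathcal A_j(s)}W_{\mathcal C_j}(\phi(s,a)),\qquad U_j(s)=\max_{a\in\mathcal A_j(s)}\widehat W_j(\phi(s,a)).$$

The phase also produces a reference value $\widehat V_j$ and an estimate $\hat g_j$ of the shaped reward $g_j=r+P\widehat V_j-\widehat V_j$. Shaping changes the value of every policy by the same constant. Three invariants are maintained.

- **(I1)** $J^\pi(\overline W_j)\le p^5/n_j$ for all $\pi\in\Pi_j$.
- **(I2)** $\mathcal A_{j+1}(s)\subseteq\mathcal A_j(s)$ contains every optimal action, and $V^*-Q^*\le Lp^{10}\overline W_j$ on it.
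- **(I3)** $\hat g_j\le g_j$ everywhere, and $|\hat g_j|\le\min(p^2,\mathrm{poly}\cdot\overline W_j)$ on $\mathcal A_{j+1}$.

They hold for $j=0$ if $\mathcal C_0$ is empty, $\widehat W_0(x)=\|x\|$, $\widehat V_0=\hat g_0=0$, and $\mathcal A_0=\mathcal A_1$ contain all actions.

### 5.1 The Planning Loop

Under (I1), the width of the current state bounds all future widths. Let $\mathcal V_j$ be the optimal value function over $\Pi_j$ for the reward $\overline W_j$. Let $V^\pi_f$ be the value function of a Markov policy $\pi$ for a reward $f$.

**Lemma 5.** (a) If (I1) holds through phase $j$, then $\mathcal V_j\le p^6\overline W_j$.

(b) Suppose (I1) holds through phase $j-1$. Let $\mathcal C=\mathcal C_{j-1}+(\rho,n_j)$ with $\rho\in\Pi_j$, and let $\pi\in\Pi_j$ be Markov. Let $f$ be a stored reward with $|f|\le\min(R,\mathrm{poly}\cdot\overline W_{j-1})$ on $\mathcal A_j$, where $1/\mathrm{poly}\le R\le\mathrm{poly}$. From $n^{3/2}\mathrm{poly}$ episodes one obtains, with high probability, a *critic* $\theta$ satisfying
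$$|\phi^\top\theta-PV^\pi_f|\le p^2R\,W_{\mathcal C}(\phi).$$
Moreover, $|\phi^\top\theta|\le\mathrm{poly}\cdot\overline W_{j-1}$ on $\mathcal A_j$.

The *planning loop* runs the rule of Section 4 at all states at once, on the sets $\mathcal A_j(s)$. At state $s$, it divides $G_k$ and $b_k$ by $\Gamma U_{j-1}(s)$ and divides $\Delta_k$ by the square root of this quantity. Here $\Gamma$ is a fixed power of $p$, large enough to put the normalized quantities in range in both uses below. If $U_{j-1}(s)=0$, all three vanish and any allowed action is played.

With $\eta=1/(2\Gamma p^6)$, Lemma 4 gives $\iota=O(\ln^2p)=O(\ell^2)$ and
$$\mathbb E\,\frac1M\sum_k\Big[(G_k+b_k)(s,a)-\big\langle\pi_k(s),(G_k+\iota b_k)(s,\cdot)\big\rangle\Big]\le\frac{U_{j-1}(s)}{2p^6}.\tag{1}$$
By (I1), the right side sums to at most $1/n$ in expectation along any policy in $\Pi_j$. The loop returns one uniformly random iterate.

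### 5.2 Step 1: Extending the Cover

For a policy $\pi$, let $\pi^+$ follow $\pi$ except at one uniformly random step, where it plays a uniformly random allowed action. Write $\mathcal C[\pi]=\mathcal C_{j-1}+(\pi^+,n)$, and set $\tau=p^{-3}$.

Start with the uniform policy $\rho_0\in\Pi_j$. For $t=1,\dots,H$, obtain $\rho_t$ from a planning loop with $b_k=\Delta_k=0$, in which round $k$ does the following.

1. Compute $\widehat W$ for $\mathcal C[\pi_k]$, and set $f_k(s)=\min\big(\tau,\max_{a\in\mathcal A_j(s)}\widehat W(\phi(s,a))\big)$.
2. Compute a critic $\theta_k$ for $(\pi_k,f_k)$ from the cover $\mathcal C[\rho_{t-1}]$, and set $G_k=\phi^\top\theta_k$.

Repeat the whole construction $2\ell$ times, and let $\nu_j$ be the uniform mixture of the resulting policies $\rho_H^+$.

**Lemma 6.** With high probability, (I1) holds for phase $j$.

### 5.3 Step 2: Eliminating Actions

Run $H$ rounds of fitted value iteration on $\mathcal C_j$, starting from zero. Each round applies Lemma 3(b) with $T=\alpha N$, maximizes over $\mathcal A_j(s)$, and clips the result to $[0,H]$. Call the last estimates $\widehat Q$ and $\widehat V_j$, and set
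$$\mathcal A_{j+1}(s)=\Big\{a\in\mathcal A_j(s):\widehat Q(s,a)\ge\max_{a'\in\mathcal A_j(s)}\widehat Q(s,a')-2Lp^8U_j(s)\Big\}.$$

Two more regressions, with the same $T$, give estimates $m_1$ of $P\widehat V_j$ and $m_2$ of $P(\widehat V_j^2)$. Clip $m_1$ to $[0,H]$, and define
$$u=\min(1,L\widehat W_j),\qquad \omega=1+\operatorname{clip}_{[0,H^2]}\big(m_2-m_1^2+Lp^3\widehat W_j\big)+\frac{u}{p^{23}\varepsilon}.$$

**Lemma 7.** With high probability, (I2) holds, $|\widehat V_j-V^*|\le Lp^8\overline W_j$, and
$$\omega(s,a)\ge1+\operatorname{Var}(\widehat V_j(s')\mid s,a),\qquad J^{\pi^*}(\omega)\le4H^2+p^{31}\varepsilon .$$

### 5.4 Step 3: Designing and Playing the Main Policy

For a policy $\pi$, define a source as follows. Run $\mathcal C_j$ with probability $\alpha$ and $\pi$ otherwise, and give each visited feature the weight $p^2N/\omega$.

Set $\lambda=H\varepsilon/\sqrt{D\ell}$. Run one planning loop, in which round $k$ does the following.

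1. Compute a sketch $\hat w_k$ for the source of $\pi_k$, and set $b_k=\lambda p^2N\hat w_k^2/\omega$.
2. Compute a critic $\theta_k$ for $(\pi_k,\ \hat g_{j-1}+\iota b_k)$ from $\mathcal C_j$, and set $G_k=\hat g_{j-1}+\phi^\top\theta_k$.
3. Let $z$ be a uniformly random vector of the sketch, with a random sign, and set $\Delta_k=(\lambda p^2N/\omega)^{1/2}\phi^\top z$.

The loop's state is two vectors: the sum of the critics and the sum of the signed sketch vectors. Let $\pi,\hat w,b$ belong to the returned iterate.

Apply Lemma 2(b) to the source of $\pi$, with $T=N$ and labels $r_h+\widehat V_j(s_{h+1})$. Its $O(\ell N)$ episodes are the *main episodes* of the phase. With $\beta=C_1p\sqrt\ell$ for a large constant $C_1$, set
$$\hat g_j=\phi^\top\hat\theta-\widehat V_j-\beta\hat w .$$

**Lemma 8.** Suppose the subroutines always meet their guarantees. Then (I3) holds, all sources in Step 3 have level $1+Hn$, and
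$$\mathbb E\operatorname{gap}(\pi)\le C\ell^{3/2}H\sqrt D\,\varepsilon+\mathrm{poly}\cdot\varepsilon^2 .$$

Multiplying by the number of main episodes gives the leading term of Theorem 1. Appendix A.5 accounts for the other episodes and for subroutine failures.

## 6 Discussion

Table 1 compares Theorem 1 with the closest earlier guarantees. John et al. (2024) also study how to reduce the storage of least-squares value iteration in linear MDPs.

| Learner | Leading regret term | Storage |
|---|---|---|
| Jin et al. (2020) | $\sqrt{d^3H^4K}$ | $d^2H$ and past transitions |
| Zanette and Wainwright (2022), values in $[0,1]$ | $\sqrt{d^3H^4K}$ | $d^3H^2$ |
| He et al. (2023); Agarwal et al. (2023) | $d\sqrt{H^3K}$ | $d^2H$ and past transitions |
| Zhang et al. (2020), one-hot features only | $\sqrt{dH^3K}$ | $dH$ |
| Theorem 1 | $\sqrt{dH^3K}$ | $dH$ |

*Table 1: Regret and storage, up to logarithmic factors.*

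The $\Omega(d\sqrt{H^3K})$ lower bound of Zhou et al. (2021) uses exponentially many actions, so it does not conflict with Theorem 1. The saving of $\sqrt d$ comes from using independent data for each estimate, as in finite-action linear bandits (Auer, 2002; Ruan et al., 2021).

Many ingredients of the proof are established.

- **Solver.** Lemma 2 uses the accelerated method of Jain et al. (2018), the averaging of Polyak and Juditsky (1992), and the confidence boosting of Hsu and Sabato (2016). Its regression step resembles that of Frostig et al. (2015).
- **Widths.** Sketching widths through linear solves follows Spielman and Srivastava (2011). Lemma 3 uses a regularized form of the Lewis-weight iteration of Cohen and Peng (2015).
- **Planning.** Running one expert algorithm per state follows Even-Dar et al. (2009). Policy covers and policy replay appear in Agarwal et al. (2020) and Zanette and Wainwright (2022), and on-policy bonuses in Liu et al. (2023).
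- **Bonus storage.** Lemma 4 combines the sketch of Alon et al. (1999) with a perturbation in the style of Kalai and Vempala (2005).
- **Variance.** Reference values follow Zhang et al. (2020), shaping follows Ng et al. (1999), and weighting by both variance and width follows Zhou and Gu (2022).

The new steps are to compute the widths from a vanishing fraction of the episodes, and to hold a near-optimal exploration design in a few vectors while losing only logarithmic factors.

The result has limits. It bounds expected regret and needs a fixed start distribution, while several earlier algorithms allow arbitrary start states. The burn-in term is polynomial in $A$ and has very large degree. The theorem therefore settles the leading term, but does not give a practical algorithm or an optimal bound for small $K$.

## 7 Conclusion

In finite-action linear MDPs with a fixed start distribution, the minimax leading regret term is $\tilde\Theta(\sqrt{dH^3K})$. It can be attained with about the memory of one value function, and substantially less memory forces linear regret. Whether more memory is needed to shorten the burn-in remains open.

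## Appendix A. Proofs of the Stated Results

### A.1 Lower Bound and State Reduction

**Proof of Proposition 1(b).** Use $d/2$ states per layer, with uniform start and transition distributions. At each state $s$, an independent uniform bit $z_s$ names the action that pays one. The other action pays zero.

Let $\mathsf m$ be the memory at the start of an episode, and let $z_{<s}$ be the bits of earlier layers. Independence and the chain rule give $\sum_sI(z_s;\mathsf m\mid z_{<s})\le dH/8$ bits, so the average term is at most $1/4$ bit. The action at $s$ depends only on $\mathsf m$, $z_{<s}$ and independent randomness. By Pinsker's and Jensen's inequalities, it is correct with average probability at most $\frac12+\sqrt{(\ln2)/8}<\frac45$. ∎

**Proof of Lemma 1.** For $h\ge2$, let $B_h=\sum_s\|\mu(s)\|$, summing over layer $h$. Draw $S_0$ independent states $s_{h,i}$ of that layer with probabilities $\|\mu(s)\|/B_h$. Draw the $s_{1,i}$ from the start distribution.

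The new MDP has states $(h,i)$, with the features and rewards of $s_{h,i}$. It starts uniformly in layer 1, and
$$\mu'(h,i)=(1-\delta)\frac{B_h}{S_0}\frac{\mu(s_{h,i})}{\|\mu(s_{h,i})\|},\qquad\delta=\frac1{3K^2H^2}.$$
Its transition weights are nonnegative and respect the layers, and $\sum\|\mu'\|\le B$.

All row sums are at most one if, in every layer, $\sum_i\mu'(h,i)$ is within $\delta$ of its mean. By Hoeffding's inequality in each coordinate, this fails with probability $q\le2DH\exp(-S_0\delta^2/(2DB^2))$. On failure, use $\mu'=0$ instead.

Let $Q$ be the law of the $K$-episode record in the original MDP. For a fixed draw, weight each record without early endings using the displayed formula. Keep only records in which no pair $(h,i)$ repeats, replace $(h,i)$ by $s_{h,i}$, and average over the draw. The visited $s_{h,i}$ are independent, so the result is exactly $\zeta Q$, where
$$\zeta=(1-\delta)^{K(H-1)}\prod_{k<K}(1-k/S_0)^H .$$
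Failed draws contribute mass at most $qB^{KH}$, because every row sum is at most $B$. The two laws therefore differ by at most $1-\zeta+qB^{KH}$ in total variation. This is at most $1/(KH)$ for a sufficiently large polynomial $S_0$.

Apply this bound to the learner and to $\pi^*$. Each expected total reward changes by at most one. ∎

### A.2 Regression

**Proof of Lemma 2.** Since $xx^\top\preceq w(x)^2\Lambda$ and $w\le1$, we have $X\preceq\kappa\Lambda$. Since $\|x\|^2\le\|x\|\le\|\Lambda\|^{1/2}w(x)$, we have $\|X\|\le\kappa\|\Lambda\|^{1/2}$. Taking expectations gives $\|\Lambda\|\le\kappa^2$, so $X\preceq\kappa^2I$. Hence
$$\mathbb EX^2\preceq\kappa^2\Lambda,\qquad\mathbb EX\Lambda^{-1}X\preceq\kappa\Lambda.\tag{2}$$
Set $\gamma=1/(100\sqrt{D\ell})$.

*Solving a linear system.* Given $g$, let $\theta^\star=\Lambda^{-1}g$ and $\sigma=\|\theta^\star\|_\Lambda$. We find $\theta^\star$ to within $\gamma\sigma$ in $\Lambda$-norm. Put $\delta=1/(4\kappa^2)$ and $\varrho=1/(4\kappa^{3/2})$. From $u_0=v_0=0$, iterate with fresh samples:
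$$z_t=\frac{u_t+\varrho v_t}{1+\varrho},\qquad F_t=X_tz_t-g,$$
$$u_{t+1}=z_t-\delta F_t,\qquad v_{t+1}=(1-\varrho)v_t+\varrho z_t-\varrho F_t .$$

For the analysis, subtract $\theta^\star$ from $u,v,z$. Then $F=Xz+(X-\Lambda)\theta^\star$ has conditional mean $\Lambda z$. By (2), conditionally on the past,
$$\mathbb E\|F\|^2\le2\kappa^2(\|z\|_\Lambda^2+\sigma^2),\qquad\mathbb E\|F\|_{\Lambda^{-1}}^2\le2\kappa(\|z\|_\Lambda^2+\sigma^2).$$
Use $\Lambda\succeq I$, convexity, and the identity $\varrho((1-\varrho)v+\varrho z)=z-(1-\varrho)u$ to obtain
$$\mathbb E\|u_{t+1}\|^2=\|z\|^2-2\delta\|z\|_\Lambda^2+\delta^2\mathbb E\|F\|^2,$$
$$\mathbb E\|v_{t+1}\|_{\Lambda^{-1}}^2\le(1-\varrho)\|v\|_{\Lambda^{-1}}^2+\varrho\|z\|^2-2z^\top(z-(1-\varrho)u)+\varrho^2\mathbb E\|F\|_{\Lambda^{-1}}^2 .$$
Add these and use $2z^\top u\le\|z\|^2+\|u\|^2$. The potential $\Psi=\|u\|^2+\|v\|_{\Lambda^{-1}}^2$ then satisfies
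$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le(1-\varrho)\Psi_t-\delta\|z_t\|_\Lambda^2+\delta\sigma^2.\tag{3}$$

Since $\Psi_0\le2\sigma^2$, we have $\mathbb E\Psi_t\le2\delta\sigma^2/\varrho$ once $t\ge\varrho^{-1}\ln(2/\delta)$. Over the next $T_0\ge1/\varrho$ steps, (3) gives $\sum_t\mathbb E\|z_t\|_\Lambda^2\le3T_0\sigma^2$.

Each step decreases $u+v$ by $(\delta+\varrho)F_t$. Telescoping this identity gives the first bound below, and orthogonality of martingale increments gives the second:
$$\mathbb E\Big\|\sum_tF_t\Big\|_{\Lambda^{-1}}^2\le\frac{16\delta\sigma^2}{\varrho^3}\le64\kappa T_0\sigma^2,\qquad\mathbb E\Big\|\sum_t(F_t-\Lambda z_t)\Big\|_{\Lambda^{-1}}^2\le8\kappa T_0\sigma^2 .$$
The average of these $z_t$ thus has mean squared $\Lambda$-error at most $144\kappa\sigma^2/T_0$. For $T_0=O(\kappa^{3/2}/\gamma^2)$, its error is at most $\gamma\sigma/10$ with probability $0.9$.

Repeat $O(\ell)$ times, so that with high probability most outputs are this accurate. Since $0\le v^\top Xv\le\kappa\|v\|_\Lambda^2$ for every $v$, a further $O(\kappa\ell)$ samples estimate all squared pairwise distances within a factor of two. The output with the smallest median estimated distance has error at most $\gamma\sigma/2$.

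*Part (a).* Let $\widehat\Lambda$ be the average of $X$ over $T'\ge C\kappa\ell/\gamma^2$ samples. The matrix Chernoff bound (Tropp, 2012) gives $(1-\gamma)\Lambda\preceq\widehat\Lambda\preceq(1+\gamma)\Lambda$, except with probability $2D\exp(-\gamma^2T'/(3\kappa))$.

While reading these samples, accumulate $m=C\ell$ vectors $g_i$. Each is a standard Gaussian vector plus the sum of all the vectors $\sqrt{c_h/T'}\,x_h$ with independent standard Gaussian coefficients. Given the samples, the $g_i$ are independent $N(0,\widehat\Lambda)$.

With high probability, $\|g_i\|_{\Lambda^{-1}}\le10\sqrt{D\ell}$ for all $i$. Also, for every feature, the root mean square of the $x^\top\Lambda^{-1}g_i$ lies in $[0.9,1.1]\,w(x)$. Replacing $\Lambda^{-1}g_i$ by the solver's output changes this by at most $0.1w(x)$. Multiply the outputs by $3/2$.

*Part (b).* Start from $\hat\theta=0$. In each round, average $\sum_hc_hx_hy_h-X\hat\theta$ over $T'=\lceil T+C\kappa\ell/\gamma^2\rceil$ fresh samples, apply the solver, and add its output to $\hat\theta$.

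With $e=\hat\theta-\theta$, this average equals $-\widehat\Lambda e-\theta+\bar\xi$, where $\bar\xi$ is the average of $\sum_hc_hx_h\xi_h$. For fixed $v$, one sample's contribution to $v^\top\bar\xi$, before averaging, is bounded by $\kappa\bar y\|v\|_\Lambda$ and has variance at most $\varsigma^2\|v\|_\Lambda^2$. Bernstein's inequality gives
$$|v^\top\bar\xi|\le\beta_0\|v\|_\Lambda,\qquad\beta_0=C(\bar y+\varsigma\sqrt{\ell/T}).$$
Apply this to $v=\Lambda^{-1}x$ for every feature, and to a $\Lambda$-orthonormal basis. The latter gives $\|\bar\xi\|_{\Lambda^{-1}}\le\sqrt D\beta_0$. The next error $e'$ therefore satisfies
$$\|e'-\Lambda^{-1}\bar\xi\|_\Lambda\le3\gamma\|e\|_\Lambda+2\|\theta\|+\beta_0 .$$
Initially $\|e\|_\Lambda\le\kappa\|\theta\|$. After $O(\ell)$ rounds, $\|e\|_\Lambda=O(\|\theta\|+\sqrt D\beta_0)$. One more round gives $|x^\top e'|\le C(\|\theta\|+\beta_0)w(x)$. ∎

**Proof of Lemma 3.** Omit zero features. Start from $u_0(x)=\|x\|$. Let $\Lambda_i,w_i$ belong to the source that runs $\mathcal C$ with weights $n/u_i$. Put $u_{i+1}=\min(u_i,\hat w_i)$.

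The matrices $\Lambda_i$ increase, so $w_i\le u_i$ by induction. Each source therefore has level $1+Hn$.

Let $R_i=\max u_i/w_i$, over features. Then $u_{i+1}\ge u_i/R_i$, so $\Lambda_{i+1}\preceq R_i\Lambda_i$ and $R_{i+1}\le2\sqrt{R_i}$. Since $R_0\le1+Hn$, after $O(\log\ell)$ rounds we have $w\le u\le5w$. Return $\widehat W=u$. The trace bound $J^{\mathcal C}(w^2/u)\le D$ gives $J^{\mathcal C}(u)\le25D$.

The inequality $|\phi^\top\theta|\le u\|\theta\|_\Lambda$ gives $\|\theta\|_\Lambda^2\le\|\theta\|_\Lambda\|\theta\|_{\mathcal C}$. Cauchy–Schwarz gives $\|\theta\|_{\mathcal C}\le6\sqrt D\|\theta\|_\Lambda$. Thus $W_{\mathcal C}\le w\le6\sqrt D\,W_{\mathcal C}$, which proves (a).

For (b), $c_h^2x_hx_h^\top\preceq n^2\Lambda$. Lemma 2(b) therefore applies with $\varsigma^2=n\sigma^2$ and noise bound $2\bar y$. ∎

### A.3 The Bonus Rule

**Proof of Lemma 4.** Define
$$\Phi_k=\mathbb E_Z\,\vartheta\ln\sum_a\exp\big((\bar G_k(a)+Z_aY_k(a)^2)/\vartheta\big).$$
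Then $\Phi_1\le\vartheta\ln A$. Since $Z_a\ge1$, we have $\mathbb E\Phi_{M+1}\ge\mathbb E\frac1M\sum_k(G_k(a)+b_k(a))$.

Fix a round and $Z$, and let $q$ be the softmax distribution. The numerator of the exponent changes by $d'+d''$, where
$$d'_a=2Z_aY_a\Delta_a/\sqrt M,\qquad d''_a=(G_a+Z_a\Delta_a^2)/M .$$
By Taylor's theorem, the potential increases by at most
$$\langle q,d'+d''\rangle+\frac{\operatorname{Var}_q(d')+\|d''\|_\infty^2}{\vartheta}+\frac{2\|d'+d''\|_\infty^3}{\vartheta^2}.$$
We have $\mathbb E\|Z\|_\infty^3=O(A)$, and Azuma's inequality gives $\mathbb E\|Y\|_\infty^3=O(A)$. For $\vartheta\le1$, the two sup-norm terms therefore total $O(A^2/(\vartheta^2\sqrt M))$ in expectation over all rounds.

Next, $\operatorname{Var}_q(d')\le2\sum_aq_a(1-q_a)d_a'^2$ and $\partial q_a/\partial Z_a=q_a(1-q_a)Y_a^2/\vartheta$. After averaging over $\Delta$, the remaining terms are at most
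$$\frac1M\Big[\langle q,G\rangle+\sum_ab_a\Big(Z_aq_a+8Z_a^2\frac{\partial q_a}{\partial Z_a}\Big)\Big].$$

Integration by parts gives $\mathbb EF'(Z_a)=\mathbb EF(Z_a)-F(1)$. Taking $F=Z_a^2q_a$ shows that $\mathbb E[Z_a^2\,\partial q_a/\partial Z_a]\le\mathbb E[Z_a^2q_a]$. For any $z_0$, the expected coefficient of $b_a$ is thus at most
$$9\,\mathbb E[Z_a^2q_a]\le9z_0^2\pi_k(a)+9\,\mathbb E[Z_a^2\mathbf 1\{Z_a>z_0\}].$$
Choose $z_0=C\ln(A/\eta)$, so that the tail terms sum to at most $\eta/3$, and put $\iota=9z_0^2$. Choose $\vartheta=\eta/(3\ln(2A))$. Finally, choose $M$ so that the Taylor remainder is at most $\eta/3$. ∎

### A.4 The Phases

**Proof of Lemma 5.** (a) Let $\nu\in\Pi_i$ with $i\le j$. A policy that follows $\nu$ through step $h$ and then attains $\mathcal V_j$ lies in $\Pi_i$. Since $\overline W_j\le\overline W_i$, summing (I1) over $h$ gives
$$J^\nu(P\mathcal V_j)\le Hp^5/n_i.\tag{4}$$
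Now $P\mathcal V_j=\phi^\top\theta\ge0$ with $\|\theta\|\le BH$, so $\|\theta\|_{\mathcal C_j}\le BH+jHp^5$. Therefore
$$\mathcal V_j(s)=\overline W_j(s)+\max_{a\in\mathcal A_j(s)}P\mathcal V_j(s,a)\le p^6\overline W_j(s).$$

(b) Assemble each sample from $H$ independent episodes. The $h$th episode runs $\mathcal C$ through step $h$ and then runs $\pi$. It labels the feature at step $h$ with the sum of $f$ over the later steps. This sampling leaves the matrix $\Lambda$ and the level in Lemma 3 unchanged.

The label has conditional mean $PV_f^\pi$ and is bounded by $HR$. Its conditional absolute mean is at most $\mathrm{poly}\cdot P\mathcal V_{j-1}$. By (4), $J^{\mathcal C}(y^2)\le\mathrm{poly}$. Lemma 3(b) with $T=n\,\mathrm{poly}$ gives error at most $2pHR\,W_{\mathcal C}$. The last claim follows from (a). ∎

**Proof of Lemma 6.** Let $\overline W_\pi(s)$ be the largest width under $\mathcal C[\pi]$ of an action in $\mathcal A_j(s)$. Lemma 3(a) gives
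$$\min(\tau,\overline W_{\pi_k})\le f_k\le\min(\tau,p\overline W_{j-1}),\qquad J^{\pi_k}(f_k)\le25HAD/n\le p/n .$$
Lemma 5(b) thus applies with $R=\tau$. In stage $t$, the critic error is at most $\overline W_{\rho_{t-1}}/p$.

Fix a comparator $\pi^\circ\in\Pi_j$, and write $\mathbb E^\circ$ for expectation over its trajectory. Define
$$y_t=\mathbb E^\circ\min\Big(\tau,\sum_{h\le t}\overline W_{\rho_t}(s_h)\Big),\qquad\chi_h=\mathbf 1\Big\{h\le t,\ \sum_{i<h}\overline W_{\rho_{t-1}}(s_i)<\tau\Big\}.$$
Let $V_k=V^{\pi_k}_{f_k}\ge0$. The sequence $\chi_h$ is nonincreasing, and $\chi_{h+1}$ is determined by $s_1,\dots,s_h$. Telescoping the Bellman equation gives
$$\mathbb E^\circ\sum_h\chi_hf_k(s_h)\le J^{\pi_k}(f_k)+\mathbb E^\circ\sum_h\chi_{h+1}\Big[PV_k(s_h,a_h)-\big\langle\pi_k(s_h),PV_k(s_h,\cdot)\big\rangle\Big].$$
Replacing $PV_k$ by $G_k$ costs at most $2y_{t-1}/p$. The weights $\chi$ are fixed before the stage begins, so (1) bounds the remaining sum by $1/n$, in expectation and on average over $k$.

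On every trajectory,
$$\min\Big(\tau,\sum_{h\le t}\overline W_{\pi_k}(s_h)\Big)\le\tau(1-\chi_t)+\sum_h\chi_hf_k(s_h),$$
and $\tau\,\mathbb E^\circ(1-\chi_t)\le y_{t-1}$. Hence
$$\mathbb Ey_t\le(1+2/p)\,\mathbb Ey_{t-1}+2p/n .$$
Starting from $y_0=0$, we get $\mathbb Ey_H\le6Hp/n$. Widths are at most one, so
$$\mathbb EJ^{\pi^\circ}(\overline W_{\rho_H})\le(H/\tau)\,\mathbb Ey_H\le6H^2p^4/n .$$

It remains to treat all comparators at once. The state occupancy of $\pi$ equals the start distribution plus $J^\pi(\phi)^\top\mu$, so it is affine in the successor features $J^\pi(\phi)$ (Dayan, 1993). The occupancies of $\Pi_j$ thus form a compact set spanning at most $D+1$ dimensions. Choose a basis of maximum volume from this set (Awerbuch and Kleinberg, 2008). By Cramer's rule, every occupancy is a combination of the basis with coefficients in $[-1,1]$. Therefore
$$\mathbb E\sup_{\pi\in\Pi_j}J^\pi(\overline W_{\rho_H})\le6(D+1)H^2p^4/n .$$

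By Markov's inequality, with high probability one of the $2\ell$ repetitions achieves twice this bound. Mixing the repetitions multiplies its width by at most $2\ell$, which proves (I1). ∎

**Proof of Lemma 7.** Since $|\mathcal C_j|\le2n$ and $\sqrt T=n/L$, every regression in Step 2 has error at most $Lp^2W_{\mathcal C_j}$. By induction, the fitted iterates differ from the exact ones by at most $Lp^2\mathcal V_j$ on allowed actions. The exact iterates reach $Q^*$, because all optimal actions are allowed.

Lemma 5(a) now bounds both $|\widehat Q-Q^*|$ and $|\widehat V_j-V^*|$ by $Lp^8\overline W_j$. Optimal actions therefore survive. Every survivor has $V^*-Q^*\le4Lp^8U_j\le Lp^{10}\overline W_j$.

Write $\mathbb Vf(s,a)=\operatorname{Var}(f(s')\mid s,a)$. We have $|m_2-m_1^2-\mathbb V\widehat V_j|\le Lp^3\widehat W_j$, which gives the lower bound on $\omega$. It also gives
$$\omega\le1+2\mathbb VV^*+2H\,P|\widehat V_j-V^*|+2Lp^3\widehat W_j+u/(p^{23}\varepsilon).$$
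The return of $\pi^*$ lies in $[0,H]$, so orthogonality of its martingale increments gives $J^{\pi^*}(\mathbb VV^*)\le H^2$. By (I1), the last three terms contribute at most $2Hp^{30}\varepsilon$, $2p^{26}\varepsilon$ and $1$. ∎

**Proof of Lemma 8.** *The sources.* Let $\Lambda,w$ belong to any source in Step 3. Lemma 3(a) gives $J^{\mathcal C_j}(\omega)\le p|\mathcal C_j|$. By Cauchy–Schwarz,
$$J^{\mathcal C_j}(|\phi^\top\theta|)\le\frac{2n\sqrt p}{p\sqrt{\alpha N}}\|\theta\|_\Lambda=\frac{2L}{\sqrt p}\|\theta\|_\Lambda .$$
Hence $\|\theta\|_{\mathcal C_j}\le L\|\theta\|_\Lambda$, and so $w\le u$. It follows that $p^2Nw/\omega\le p^{25}/\varepsilon\le n$, which proves the level bound.

We also get $b_k\le4Hp^{25}u$ and $\Delta_k^2\le mb_k$. The critic's reward thus satisfies Lemma 5(b) with $R=p^{26}$, and the normalization in (1) is valid. The trace bound gives
$$J^{\pi_k}(b_k)\le4\lambda D/(1-\alpha)\le8\lambda D.$$

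*The estimate.* By Lemma 7, $\omega$ dominates the label variance, so Lemma 2(b) applies with $\varsigma^2=p^2N$. Its error is at most $\beta w$. Therefore
$$0\le g_j-\hat g_j\le2\beta\hat w\le4\beta u.\tag{5}$$
We have $|g_j|\le H+1$. On $\mathcal A_{j+1}$, Lemmas 5(a) and 7 also give
$$|g_j|\le V^*-Q^*+P|\widehat V_j-V^*|+|\widehat V_j-V^*|\le\mathrm{poly}\cdot\overline W_j .$$
This proves (I3).

*The design.* Write $\hat g=\hat g_{j-1}$, and let $V_k$ be the value of $\pi_k$ for $\hat g+\iota b_k$. Telescoping gives
$$J^{\pi^*}(\hat g+b_k)-J^{\pi_k}(\hat g+\iota b_k)=J^{\pi^*}\Big(\hat g+PV_k+b_k-\langle\pi_k,\hat g+PV_k+\iota b_k\rangle\Big).$$
By Lemma 5(b) and (I1), replacing $\hat g+PV_k$ by $G_k$ costs at most $2p^{33}/n$. By (1), the expected average of the right side is then at most $(1+2p^{33})/n\le\varepsilon$.

Put $e_j=\mathbb EJ^{\pi^*}(g_j-\hat g_j)$. Since $\hat g\le g_{j-1}$ and shaping preserves gaps, the returned iterate satisfies
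$$\mathbb E\big[\operatorname{gap}(\pi)+J^{\pi^*}(b)\big]\le e_{j-1}+8\iota\lambda D+\varepsilon.\tag{6}$$
By the arithmetic–geometric mean inequality,
$$2\beta\hat w\le\frac b8+\frac{8C_1^2\ell\,\omega}{\lambda N}.$$
Combining this with (5), (6) and Lemma 7 gives
$$e_j\le\tfrac18e_{j-1}+C\ell^{3/2}H\sqrt D\,\varepsilon_j+\mathrm{poly}\cdot\varepsilon_j^2 .$$
Since $e_0\le H$, $\varepsilon_0\ge1$ and $\varepsilon_{j-1}=2\varepsilon_j$, we obtain $e_j\le C'\ell^{3/2}H\sqrt D\,\varepsilon_j+\mathrm{poly}\cdot\varepsilon_j^2$. Substitution into (6) completes the proof. ∎

### A.5 Proof of Theorem 1

*Failures.* Apply Lemma 1. For the analysis, replace each failed subroutine output by one that meets its guarantee, and do the same for Step 1. The expectations in Section A.4 refer to this process. It differs from the actual run with probability at most $\mathrm{poly}\cdot e^{-\ell}$, which costs at most poly in regret.

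*Regret.* Gaps are nonnegative, so we may count the last phase in full. By (I1) and (I2), every policy in $\Pi_i$ has gap at most $2Lp^{15}/n_i$. A cover selects its $i$th policy with probability at most $n_i/n_j$. Every episode in phase $j$, including one that switches policies for a critic, therefore has expected gap at most $Lp^{16}/n=p^{33}\varepsilon$.

There are three kinds of episodes.

1. Solvers, sketches and critics use $n^{3/2}\mathrm{poly}$ episodes. They cost $\sqrt n\,\mathrm{poly}\le1/\varepsilon+\mathrm{poly}$.
2. The remaining episodes of Step 2 number at most $p\alpha N$. They cost at most $1/\varepsilon$.
3. Each of the $O(\ell N)$ main episodes has gap at most $\operatorname{gap}(\pi)+\alpha p^{33}\varepsilon$. By Lemma 8, they cost $O(\ell^{5/2}H\sqrt D/\varepsilon)+\mathrm{poly}$.

The numbers $1/\varepsilon_j$ double, and the last is at most $2\sqrt K$. Summing over phases proves the regret bound.

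*Storage and time.* Each phase retains $\ell^{O(1)}$ vectors, for its estimates, sketches and cover policies. There are at most $2\ell$ phases. At any state, the elimination thresholds are computed in order by scanning the actions, and one further scan samples an action. This takes $DA\ell^{O(1)}$ operations.

*Precision.* Store numbers as multiples of $e^{-C\ell}$. Their magnitudes are $e^{O(\ell)}$ with high probability, where (3) and Markov's inequality handle the solver iterates.

With $\sigma=0$, inequality (3) shows that the solver does not expand perturbations in the norm $\sqrt{\mathbb E\Psi}$. Rounding errors therefore accumulate additively, as they do in the running sums. For large $C$ they are absorbed by the constant slack in Lemma 2(a), and by the term $\bar y\ge p^{-3}$ in Lemma 2(b). The planning loop only adds stored vectors, which is exact. The memory is thus $D\ell^{O(1)}$ bits. ∎
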